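# Beyond $2^{O(1/\eta)}$ on Multiplicative Subgroups of Prime Fields: the Elias Radius and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Krachun–Kazanin counterexample places $2^{\Theta(1/\eta)}$ close points on a line at distance $\eta$ from capacity, for Reed–Solomon codes of length $n$ on a subgroup of $\mathbb F_p^\times$. We show that this count can be exceeded, even on subgroups of polynomially large index.

For rational rates in $[0.081,0.919]$ and suitable subgroups of order $2^\ell y!$, we construct lists of size $p^C$, and failures of proximity gaps over $\mathbb F_{p^C}$, for every $C$. The gap to capacity is $c/\log p$ with $c$ independent of $C$, and the radius lies strictly inside the Elias radius.

On subgroups of 2-power order we allow two candidate symbols per position, and the gap $1/\log n$ then improves by an unbounded factor. In this model, with a fixed agreement set and $p>n^{n^2/4}$, lists are polynomial at gap $(\log n)^{-1/2}$. Proving the same at gap $(\log n)^{-1+\varepsilon}$ for all $\varepsilon>0$ would prove the Kakeya conjecture for upper Minkowski dimension.

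## 1 Introduction

A proximity gap [BCIKS20] says that if many words on a line $f+zg$ are close to a Reed–Solomon code $\mathcal C$, then the pair $[f,g]$ is close to the interleaved code $\mathcal C^2$. In large characteristic, polynomially many close points suffice at any constant gap $\eta$ from capacity [BCPZZ26, Jer26]. Kambiré [Kam26] and Krachun, Kazanin and Haböck [KKH26] showed that $n^C$ points do not suffice at $\eta=\Omega_C(1/\log n)$, on subgroups of $\mathbb F_p^\times$ of 2-power order. Their lines have $2^{\Theta(1/\eta)}$ close points.

Two other obstructions are known. Let $\log$ be the natural logarithm and $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. At rate $\rho$, counting produces huge lists and bad lines beyond the *Elias radius* $1-\rho-(h(\rho)+o(1))/\log p$ [DG25, CS25]. For the full-length code, Alrabiah, Goyal and Guruswami [AGG26] found lists of any polynomial size at a constant gap. For subgroups of large index, however, we know of no earlier construction that exceeds $2^{O(1/\eta)}\mathrm{poly}(n)$ inside the Elias radius. That quantity is a fixed power of $p$, so it becomes harmless once $z$ is drawn from an extension field of large enough degree.

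Our main result, Theorem 1, shows that the Elias radius is not the threshold for such subgroups. At rate $1/2$ the Elias gap is about $0.693/\log p$. We obtain lists of size $p^C$ at gap $1.21/\log p$ for every $C$, and lines over $\mathbb F_{p^C}$ on which an $\Omega(1/\log p)$ fraction of the points are close while $[f,g]$ is far.

The proof has a coding part and a counting part. The first combines the coset template of [BCHKS25, Kam26] with the pigeonhole principle on leading coefficients [JH01]. The second reverses the role of the sumset in [Kam26]. Instead of making sums of roots of unity distinct, we choose their order so that most of the relevant power sums take very few values.

Theorem 2 returns to the codes of [Kam26] and allows two candidate symbols per position, as in list recovery. The lower bounds we know of there are again $2^{\Omega(1/\eta)}$ [CZ25, KKH26]. We exceed them using arithmetic Kakeya sets, prove an upper bound for large primes, and show that a nearly matching upper bound would imply the Kakeya conjecture.

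The two improvements differ in kind. Theorem 1 gains a constant factor over the Elias gap and needs a subgroup order with many small prime factors. Theorem 2 gains an unbounded factor but needs two candidates. We do not decide whether the order $1/\log n$ can be beaten for single words on subgroups of large index.

## 2 Statement of the Main Result and Proof

The code $\mathrm{RS}[\mathbb F,\mathcal D,k]$ consists of the evaluations on $\mathcal D$ of polynomials of degree less than $k$, and $\Delta$ is relative Hamming distance. With $\gamma$ denoting Euler's constant, put
$$\kappa=\tfrac12e^{-\gamma}=0.2807\ldots,\qquad c^*(\rho)=\kappa\exp\big(h(\rho)/\kappa-1\big).$$
If $h(\rho)>\kappa$, which holds for $0.081\le\rho\le0.919$, then $c^*(\rho)>h(\rho)$. The largest value is $c^*(1/2)=1.219\ldots$.

> **Theorem 1.** Fix a rational $\rho$ with $h(\rho)>\kappa$, a constant $c$ with $h(\rho)<c<c^*(\rho)$, and an integer $C\ge1$. There are constants $D_0,y_0$ with the following property. Let $y\ge y_0$ and $s=y!$, and let $p$ be a prime with $D_0\le s/\log p\le\log y$. Let $\mathcal D\le\mathbb F_p^\times$ be any subgroup whose order $n$ is divisible by $s$. Put $k=\rho n$ and $\delta=1-\rho-c/\log p$. Then:
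>
> - Some word in $\mathbb F_p^{\mathcal D}$ is within distance $\delta$ of at least $p^C$ codewords of $\mathrm{RS}[\mathbb F_p,\mathcal D,k]$.
> - For $q=p^C$ and $\mathcal C=\mathrm{RS}[\mathbb F_q,\mathcal D,k]$, there are $f,g\in\mathbb F_q^{\mathcal D}$ with
> $$\big|\{z\in\mathbb F_q:\Delta(f+zg,\mathcal C)\le\delta\}\big|\ge\frac q{3s},\qquad \Delta([f,g],\mathcal C^2)>1-\rho-\frac1s>\delta.$$
>
> For each integer $B\ge1$, the hypotheses hold for infinitely many pairs $(n,p)$ with $n=2^\ell y!$, $s=O(\log n)$ and $n^B<p<n^{O(B)}$.

**Setting parameters.** Define $\varepsilon>0$ by $3\varepsilon=\kappa\log(c^*(\rho)/c)$, and set:

- $m=n/s$ and $H=\{x^m:x\in\mathcal D\}$, the subgroup of order $s$;
- $D=s/\log p$;
- $t=\lceil cD\rceil$, the number of power sums that we fix;
- $J=\lfloor\kappa D\rfloor<t$, the number of them that we count trivially;
- $r=\rho s+t$, the number of cosets in an agreement set.

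Choose $D_0$ so large that $D\ge D_0$ implies
$$J\ge1,\qquad cD>1,\qquad \varepsilon D\ge C,\qquad \kappa\log(t/J)\le\kappa\log(c/\kappa)+\varepsilon.\tag{1}$$
For large $y$, the number $\rho s$ is an integer, $t\le2\log y$, and $p\ge2s$. In the proof, $o(1)$ refers to $y\to\infty$.

We pass from lists to lines by the quotient construction of [BCHKS25, CS25], in the following form.

**Lemma.** Let $\mathcal D\le\mathbb F_q^\times$ have order $n=sm$, where $q\ge2s$ and $\rho s$ is an integer. Put $H=\{x^m:x\in\mathcal D\}$ and $\mathcal C=\mathrm{RS}[\mathbb F_q,\mathcal D,\rho n]$. Let $\mathcal L$ be a set of $L$ polynomials of degree less than $\rho s$. Then some $\alpha\in\mathbb F_q\setminus H$ has these properties:

1. The values $P(\alpha)$, $P\in\mathcal L$, include at least $\frac13\min(L,q/s)$ distinct elements.
2. The word $g(x)=-1/(x^m-\alpha)$ satisfies $\Delta(g,\mathcal C)>1-\rho-1/s$.
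3. For each $P\in\mathcal L$ there is a codeword that, for every $w:H\to\mathbb F_q$, agrees with $w(x^m)/(x^m-\alpha)+P(\alpha)g(x)$ wherever $w(x^m)=P(x^m)$.

*Proof.* Two distinct members of $\mathcal L$ agree at a random $\alpha\notin H$ with probability at most $s/(q-s)\le2s/q$. So some $\alpha$ has at most $L+2L^2s/q$ ordered pairs with $P(\alpha)=P'(\alpha)$, and Cauchy–Schwarz gives the first claim.

If $\deg G<\rho n$, then $(X^m-\alpha)G+1$ is a nonzero polynomial of degree less than $\rho n+m$. It vanishes wherever $G=g$, which gives the second claim. For the third, take the codeword $(P(X^m)-P(\alpha))/(X^m-\alpha)$. ∎

*Proof of Theorem 1.* We first reduce the theorem to finding many subsets of $H$ with equal power sums, and then count those sums.

**Constructing the Counterexample.** For $S\subseteq H$, write
$$\pi_j(S)=\sum_{x\in S}x^j,\qquad V_S(Y)=\prod_{x\in S}(Y-x).$$
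Suppose that $\mathcal S$ is a family of at least $p^C$ subsets of size $r$ that share $\pi_1,\dots,\pi_t$. Fix $S_0\in\mathcal S$ and put $w=V_{S_0}$.

Since $t<p$, Newton's identities show that the polynomials $V_S$, $S\in\mathcal S$, share their coefficients of $Y^r,\dots,Y^{r-t}$. Hence the polynomials $P_S=w-V_S$ have degree less than $r-t=\rho s$. They are distinct, and $P_S$ agrees with $w$ on $S$. Therefore $P_S(X^m)$ is a codeword that agrees with $w(X^m)$ on
$$rm=(\rho+t/s)n\ge(1-\delta)n$$
points of $\mathcal D$. This is the first assertion.

For the second, apply the Lemma over $\mathbb F_q$ and take $f=w(X^m)/(X^m-\alpha)$. At least $q/(3s)$ points of the line are $\delta$-close. Moreover $\Delta([f,g],\mathcal C^2)\ge\Delta(g,\mathcal C)>1-\rho-1/s$, and this exceeds $\delta$ because $cD>1$.

**Counting the Power Sums.** Let $N_j$ be the number of values taken by $\pi_j(S)$ as $S$ ranges over all subsets of $H$. Trivially $N_j\le p$. We claim that, uniformly for $1\le j\le2\log y$,
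$$\log N_j\le(\kappa+o(1))\,\frac sj.\tag{2}$$

Let $\zeta=e^{2\pi i/s}$. There is a ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_p$ sending $\zeta$ to a generator of $H$. It therefore suffices to count the complex numbers
$$\beta=\sum_{a\in I}\zeta^{aj},\qquad I\subseteq\mathbb Z/s\mathbb Z.$$
They lie in $\Lambda=\mathbb Z[\zeta^j]$, the ring of integers of the $u$-th cyclotomic field, where $u=s/j$. Since $j\le y/2$, the primes dividing $u$ are exactly the primes up to $y$.

Give $\Lambda$ the norm $\|\beta\|^2=\sum_\sigma|\sigma\beta|^2$, summed over its $d=\varphi(u)$ complex embeddings. Its covolume is the square root of the absolute discriminant. By [Was97, Proposition 2.7] this equals
$$(u/G)^{d/2},\qquad G=\prod_{\nu\le y\text{ prime}}\nu^{1/(\nu-1)}.$$

The conjugates of $\beta$ are Fourier coefficients of the indicator function of $I$ at $d$ distinct frequencies. Parseval's identity gives $\|\beta\|^2\le s|I|\le s^2$.

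The power basis of $\Lambda$ consists of $d$ vectors of length $\sqrt d$. Its centred Gram–Schmidt box is thus a fundamental domain contained in the ball of radius $d/2\le s$. The translates of this box by the numbers $\beta$ are disjoint and lie in the ball of radius $2s$, whose volume is at most $(8\pi es^2/d)^{d/2}$. Dividing by the covolume, and writing $\theta=d/u$, we obtain
$$\log N_j\le\frac d2\log\frac{8\pi e\,s^2G}{du}=\frac{\theta s}{2j}\log\frac{8\pi e\,j^2G}{\theta}.$$
Mertens' theorems state that
$$\theta=\prod_{\nu\le y\text{ prime}}\Big(1-\frac1\nu\Big)=\frac{e^{-\gamma}+o(1)}{\log y},\qquad \log G=\log y+O(1).$$
The last logarithm in the bound for $\log N_j$ is therefore $\log y+O(\log\log y)$, which proves (2).

Now use the trivial bound for $j\le J$ and (2) for $J<j\le t$. We have $p^J\le e^{\kappa s}$ and $\sum_{J<j\le t}1/j\le\log(t/J)$. By (1), the vector $(\pi_1,\dots,\pi_t)$ takes at most
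$$\exp\big(s(\kappa+\kappa\log(c/\kappa)+\varepsilon+o(1))\big)=\exp\big(s(h(\rho)-2\varepsilon+o(1))\big)$$
values. There are $\binom sr=\exp(s(h(\rho)+o(1)))$ subsets of size $r$. For large $y$, some value is therefore shared by at least $e^{\varepsilon s}=p^{\varepsilon D}\ge p^C$ of them. This is the required family $\mathcal S$.

**Choosing the Prime.** Linnik's theorem provides an absolute constant $A$ such that, for every $M\ge2$, some prime $p<M^A$ satisfies $p\equiv1\pmod M$. For large $y$, take the largest $n=2^\ell s$ with $\log n\le s/(ABD_0)$, and apply the theorem with $M=n^B$. Then $n^B<p<n^{AB}$ and $D_0\le s/\log p\le2AD_0\le\log y$, as required. ∎

## 3 Statement of the Two-Candidate Result and Proof

In this section $\rho\in(0,1)$ is a fixed dyadic rational and $n$ is a power of two. We take a prime $p\equiv1\pmod n$, the subgroup $\mathcal D\le\mathbb F_p^\times$ of order $n$, and $\mathcal C=\mathrm{RS}[\mathbb F_p,\mathcal D,k]$ with $k=\rho n$.

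Let $L_2(\mathcal C,\eta)$ be the largest number of codewords $P$ satisfying
$$P(x)\in\{w_0(x),w_1(x)\}\quad\text{for all }x\in T,$$
where the maximum is over all words $w_0,w_1$ and all sets $T\subseteq\mathcal D$ with $|T|\ge k+\eta n$. The set $T$ is the same for all the codewords, so this is list recovery from erasures.

> **Theorem 2.** Put
> $$\eta_n=\frac1{\log n}\exp\Big(\frac{\log\log n}{5\log\log\log n}\Big).$$
>
> **(a)** For every $C>0$, all large $n$ and every such $p$, we have $L_2(\mathcal C,\eta_n)\ge n^C$. If also $p\ge n^{C+1}$, there are words $f_0,f_1,g$ with $\Delta(g,\mathcal C)>1-\rho-\eta_n$ and the following property. For at least $n^C$ scalars $z$, some codeword equals $f_0+zg$ or $f_1+zg$ at each of at least $(\rho+\eta_n)n$ positions.
>
> **(b)** If $p>n^{n^2/4}$, then $L_2(\mathcal C,\eta)\le2^{8/\eta^2}$ for every $\eta>0$.
>
> **(c)** Suppose that for every $\varepsilon>0$ there is a $C$ such that, for each large $n$, some prime $p\equiv1\pmod n$ satisfies $L_2(\mathcal C,(\log n)^{-1+\varepsilon})\le n^C$. Then, in every dimension $d$, each compact subset of $\mathbb R^d$ containing a unit segment in every direction has upper Minkowski dimension $d$.

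**Setting parameters.** We use a divisor $s$ of $n$ with $\rho s$ an integer, and an integer $t\ge1$ with $r=\rho s+t\le s$. Put $m=n/s$, and let $\xi$ generate the subgroup $H$ of order $s$.

Following Green and Ruzsa [GR17], let $F_t(N)$ be the least size of a set of integers that contains a $t$-term arithmetic progression with each common difference $1,\dots,N$.

*Proof of Theorem 2.* Parts (a) and (c) both follow from the inequality
$$\log_2L_2(\mathcal C,t/s)\ge\rho s-t\,F_t(s)\log_2(s+1).\tag{3}$$

**Constructing the Counterexample.** Let $K\subset\mathbb Z$ have size $F_t(s)$ and contain $b_a+ja$ for all $1\le a\le s$ and $0\le j<t$. Put $V=\prod_{a=1}^r(Y-\xi^a)$. For $S\subseteq\{1,\dots,r\}$, define
$$R_S(Y)=\sum_{a\in S}\xi^{b_a}\frac{V(Y)}{Y-\xi^a}.$$
For $1\le a\le r$, the value $R_S(\xi^a)$ equals $\xi^{b_a}V'(\xi^a)\ne0$ if $a\in S$, and $0$ otherwise. So these polynomials are distinct, and they take only two values at each of the $r$ points.

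Expanding in powers of $1/Y$ gives
$$\frac{R_S(Y)}{V(Y)}=\sum_{j\ge0}M_j(S)\,Y^{-j-1},\qquad M_j(S)=\sum_{a\in S}\xi^{b_a+ja}.$$
For $j<t$, every exponent in $M_j(S)$ belongs to $K$. Thus $M_j(S)$ is a combination of the $\xi^b$, $b\in K$, with coefficients in $\{0,\dots,s\}$, and it takes at most $(s+1)^{|K|}$ values.

Consequently at least $2^r(s+1)^{-t|K|}$ sets $S$ share $M_0,\dots,M_{t-1}$. Fix one of them, $S_0$. The differences $R_S-R_{S_0}$ have degree less than $r-t=\rho s$, and still take only two values at each $\xi^a$ with $1\le a\le r$. Substituting $Y=X^m$ gives codewords that take only two values at each of $rm=k+(t/s)n$ positions. This proves (3).

**Counting the Number of Exponents.** For (a) we use the quadratic residue construction from [GR17, Section 5]. Let $Q$ be the product of the first $\omega$ odd primes, with $\omega$ maximal subject to $Q\le s$. The prime number theorem gives $\omega\sim\log s/\log\log s$.

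Take $b_a\in[0,Q)$ with $b_a\equiv a^2\pmod Q$. Then $0\le b_a+ja<ts$, and
$$b_a+ja\equiv(a+j/2)^2-j^2/4\pmod Q.$$
For fixed $j$, these numbers occupy at most $\mu Q$ residue classes, where
$$\mu=\prod_{\nu\mid Q\text{ prime}}\frac{\nu+1}{2\nu}=2^{-(1+o(1))\omega}.$$
Each class has at most $2ts/Q$ members in $[0,ts)$. Hence $F_t(s)\le2\mu t^2s$.

Let $s$ be the least power of two with $\rho s/2\ge(C+1)\log_2n$, and take
$$t=\lfloor\exp(0.22\log s/\log\log s)\rfloor.$$
Since $3\cdot0.22<\log2$, the subtracted term in (3) is $o(s)$. We therefore get at least $n^{C+1}$ polynomials. As $s=\Theta(\log n)$, we have $t/s\ge\eta_n>1/s$ for large $n$. This proves the first assertion of (a).

For the second assertion, apply the Lemma to the polynomials $R_S-R_{S_0}$, with each of the two candidate words in the role of $w$. It produces at least $n^{C+1}/(3s)\ge n^C$ scalars.

**Deducing the Kakeya Conjecture.** Bourgain showed that the conclusion of (c) holds provided
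$$\liminf_{N\to\infty}\frac{\log F_{\lceil N^\theta\rceil}(N)}{\log N}\ge1\quad\text{for every }\theta>0;$$
see [GR17, equation (1.1)].

Fix $\theta>0$ and $0<\varepsilon<\min(\theta,1)/2$, and let $C\ge1$ be given by the hypothesis of (c). For large $N$, choose a power of two $s$ with $s\le N<2s$, and put
$$n=2^{\lfloor\rho s/(2C)\rfloor},\qquad t=\lceil s^{2\varepsilon}\rceil.$$
Then $s\mid n$ and $t/s\ge(\log n)^{-1+\varepsilon}$. For the prime supplied by the hypothesis, the left side of (3) is at most $\rho s/2$. It follows that
$$F_{\lceil N^\theta\rceil}(N)\ge F_t(s)\ge\frac{\rho s}{2t\log_2(s+1)}=N^{1-2\varepsilon-o(1)}.$$
Letting $\varepsilon\to0$ proves (c).

**Lifting to Characteristic Zero.** We turn to (b). Fix $T,w_0,w_1$, and now put $t=|T|-k\ge\eta n$. We may assume that $w_0\ne w_1$ everywhere on $T$.

Each codeword in the list is determined by the vector in $\{0,1\}^T$ that records its choices. Let $U\subseteq\mathbb R^T$ be the span of the differences of these vectors. The list has size at most $2^{\dim U}$, so it suffices to show that $\dim U\le8n^2/t^2$.

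Let $V_T=\prod_{x\in T}(X-x)$. By Lagrange interpolation, every $P$ of degree less than $k$ satisfies $\sum_{x\in T}P(x)x^j/V_T'(x)=0$ for $0\le j<t$. Apply this to the difference of two codewords in the list. With $\lambda_x=(w_1(x)-w_0(x))/V_T'(x)\ne0$, every difference vector $v\in\{0,\pm1\}^T$ satisfies
$$\sum_{x\in T}\lambda_x\,v(x)\,x^j=0\qquad(0\le j<t).\tag{4}$$

View (4), for all these $v$ together, as a linear system in $\lambda$. Identify $\mathcal D$ with the complex $n$-th roots of unity. The matrix of the system is then the reduction of a matrix over $\mathbb Z[\zeta_n]$ whose entries are zero or roots of unity.

By Hadamard's inequality, a nonzero minor has algebraic norm at most $(n^{n/2})^{n/2}<p$ in absolute value, so its reduction is nonzero. Every set of columns therefore has the same rank before and after reduction.

A matrix has a kernel vector that is nonzero at $x$ exactly when deleting column $x$ preserves its rank. Since $\mathbb Q(\zeta_n)$ is infinite, (4) thus has a nowhere-zero solution $\lambda$ over that field. Applying the automorphisms $\sigma_a:\zeta_n\mapsto\zeta_n^a$, we obtain
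$$\sum_{x\in T}\sigma_a(\lambda_x)\,v(x)\,x^{aj}=0\qquad(v\in U,\ a\text{ odd},\ 0\le j<t).\tag{5}$$

**Bounding the Dimension.** We combine (5) with the isotropic position of Barthe and Forster [Bar98, For02] and a Gram matrix estimate in the manner of [BDWY11].

Assume $U\ne0$. Choose a nonzero subspace $W\subseteq U$ minimizing $N/R$, where $N$ is the size of its support and $R=\dim W$. Then $N/R\le n/\dim U$. Also $N>t$, by (5) and the Vandermonde determinant.

Let $u_x\in\mathbb R^R$ be the $N$ nonzero columns of a generator matrix of $W$, and put $\hat u_x=u_x/|u_x|$. We claim that, for each $\varepsilon>0$, the generator matrix can be chosen so that
$$\sum_{x,x'}\langle\hat u_x,\hat u_{x'}\rangle^2\le N^2/R+\varepsilon.\tag{6}$$

A set of columns of rank $i<R$ has at most $iN/R$ members. Otherwise the subspace of $W$ vanishing on those coordinates would have a smaller ratio. For $b\in\mathbb R^N$, put
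$$M_b=\sum_xe^{b_x}u_xu_x^{\mathsf T},\qquad \Psi(b)=\log\det M_b-\frac RN\sum_xb_x.$$
Order the columns by decreasing $b_x$ and select a basis greedily. Its $i$-th member has position at most $1+(i-1)N/R$. So the sum of $b_x$ over this basis is at least $\frac RN\sum_xb_x$. By the Cauchy–Binet formula, $\Psi$ is bounded below.

A smooth function that is bounded below has points of arbitrarily small gradient. Hence we can choose $b$ so that all the numbers $\ell_x=e^{b_x}u_x^{\mathsf T}M_b^{-1}u_x$ are arbitrarily close to $R/N$. After replacing each $u_x$ by $M_b^{-1/2}u_x$, we have $\sum_x\ell_x\hat u_x\hat u_x^{\mathsf T}=I$. Thus $\sum_x\hat u_x\hat u_x^{\mathsf T}$ is arbitrarily close to $(N/R)I$. Its squared Frobenius norm is the left side of (6), which proves the claim.

Put $\tau=\lceil t/2\rceil$. For odd $a$, consider the $N$ unit vectors
$$\psi_x=\hat u_x\otimes\tau^{-1/2}\big(1,x^a,\dots,x^{a(\tau-1)}\big).$$
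Since $2\tau-2<t$, equation (5) gives
$$\sum_x\sigma_a(\lambda_x)\,|u_x|\,x^{ai}\,\psi_x=0\qquad(0\le i<\tau).$$
These $\tau$ relations are independent, again by the Vandermonde determinant. So the Gram matrix $\Gamma_a$ of the $\psi_x$ has at least $\tau$ zero eigenvalues. Writing $\Phi(z)=|\tau^{-1}\sum_{0\le j<\tau}z^j|^2$, we conclude that
$$\tau\le\|\Gamma_a-I\|_F^2=\sum_{x\ne x'}\langle\hat u_x,\hat u_{x'}\rangle^2\,\Phi\big((x/x')^a\big).\tag{7}$$

We now average over odd $a$ modulo $n$. If $x/x'$ has order $d\ge2$, then $(x/x')^a$ is uniform on the $d/2$ primitive $d$-th roots of unity. Orthogonality of characters gives
$$\sum_{z^d=1}\Phi(z)\le\frac d\tau\Big\lceil\frac\tau d\Big\rceil\le1+\frac d\tau.$$
As $\Phi(1)=1$, the average of $\Phi((x/x')^a)$ is at most $2/\tau$. Combining this with (6) and (7), and letting $\varepsilon\to0$, we get
$$\tau^2\le\frac{2N^2}R\le\frac{2n^2}{\dim U}.$$
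Therefore $\dim U\le8n^2/t^2\le8/\eta^2$, which proves (b). ∎

## References

- [AGG26] O. Alrabiah, R. Goyal, V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.
- [Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
- [BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. ePrint 2025/2055.
- [BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. FOCS 2020.
- [BCPZZ26] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.
- [BDWY11] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. STOC 2011.
- [CS25] E. Crites, A. Stewart. On Reed–Solomon proximity gaps conjectures. ePrint 2025/2046.
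- [CZ25] Y. Chen, Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. STOC 2025.
- [DG25] B. Diamond, A. Gruen. On the distribution of the distances of random words. Cryptology ePrint Archive, 2025.
- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.
- [GR17] B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. arXiv:1712.02108.
- [Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.
- [JH01] J. Justesen, T. Høholdt. Bounds on list decoding of MDS codes. *IEEE Trans. Inf. Theory* 47, 2001.
- [Kam26] A. Kambiré. Proximity gaps conjecture fails near capacity over prime fields. arXiv:2604.09724.
- [KKH26] D. Krachun, S. Kazanin, U. Haböck. Failure of proximity gaps close to capacity. ePrint 2026/782.
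- [Was97] L. C. Washington. *Introduction to Cyclotomic Fields*, 2nd ed. Springer, 1997.
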